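# A Short Proof of Corrected Stability Theorems for Higher-Order Adjacent Derivatives in Parametrized Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Li stated upper and lower semicontinuity theorems for the higher-order adjacent derivative of a weak perturbation map. We show that both are false as stated, and we give short proofs of corrected versions. The objective space is finite dimensional and the feasible set map is Lipschitz. Upper semicontinuity holds at a direction where the contingent derivative of the feasible set map is bounded. Lower semicontinuity holds at a direction in the domain of the derivative if the feasible set map satisfies their minicompleteness condition and is proto-differentiable in all nearby directions. Their weak domination and uniform compactness assumptions are not needed.

## 1. Introduction

A parametrized vector optimization problem has a feasible set map $F$ and a weak perturbation map $S$, which selects the weakly minimal points of each value of $F$. Sensitivity analysis computes derivatives of $S$. Stability analysis asks whether $S$ and its derivatives are continuous.

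On the sensitivity side, Tanino [1] and Kuk, Tanino, and Tanaka [2] compared the contingent derivatives of perturbation maps with those of $F$. Tung [3] made such comparisons for higher-order adjacent derivatives. Luc, Soleimani-damaneh, and Zamani [4] proved semi-differentiability of the efficient value map at uniformly efficient values. Recent second-order formulas are given by Bao and Cao [5].

On the stability side, Bednarczuk [6, 7] derived Hölder and Lipschitz estimates for minimal points from containment rates. Sun and Li [8] considered the higher-order adjacent derivative of $S$. Their main results, Theorems 4.7 and 4.9, assert its upper and lower semicontinuity. The proofs pass through profile maps, four propositions, and a derivative formula (their Lemma 4.3).

**These two theorems cannot be proved at their stated strength, because they are false.** So is the formula. We give counterexamples of every order $m\ge2$. The error is in Propositions 3.5 and 3.10 of [8], whose proofs pass to a subsequence of the step sizes. Doing so produces a point of the contingent derivative, which need not belong to the adjacent derivative.

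The natural repair is to assume that these two derivatives of $F$ agree, that is, proto-differentiability in the sense of Rockafellar [9]. With this one addition we recover all three statements, with fewer of the other assumptions. The addition is automatic for semialgebraic $F$. Without it, both theorems hold if contingent derivatives replace adjacent ones throughout.

The simplification comes from estimating $S$ before differentiating it. One inequality shows that $S$ is Lipschitz and also gives the compactness needed for the derivative formula. No profile map enters the proofs, and no result of [8] is used. The inequality is a linear estimate in the spirit of [6, 7]. Splitting a feasible point into a minimal point and a cone element, and showing that the latter vanishes in the limit, follows [1, 2, 8]. Formulas of the type (4.5) below have many precedents [1–5]. We know of no earlier correction or alternative proof of the two theorems of [8].

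Section 2 fixes notation. Section 3 treats derivatives of Lipschitz maps. Section 4 proves the corrected theorems and refutes the original ones.

## 2. Preliminaries

Let $U$ be a normed space, and let $Y\neq\{0\}$ be a finite dimensional normed space with closed unit ball $B$. Let $K\subseteq Y$ be a pointed closed convex cone with nonempty interior. Fix a closed convex cone $\widetilde K\subseteq\operatorname{int}K\cup\{0\}$.

The unit vectors of $\widetilde K$ form a compact set disjoint from the closed set $Y\setminus\operatorname{int}K$. By homogeneity, there is therefore $c>0$ such that
$$\|k\|\le c\,\|k-z\|\qquad\text{for all }k\in\widetilde K,\ z\notin\operatorname{int}K. \tag{2.1}$$

**Definition 2.1.** For $H\subseteq Y$, the set $\operatorname{WMin}_KH$ consists of those $y\in H$ such that $y-z\notin\operatorname{int}K$ for all $z\in H$. The set $H$ has the *weak domination property* if $H\subseteq\operatorname{WMin}_KH+(\operatorname{int}K\cup\{0\})$.

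**Definition 2.2.** A map $G:U\rightrightarrows Y$ is

(i) *$\ell$-Lipschitz* on $N\subseteq U$ if $G(p)\subseteq G(q)+\ell\|p-q\|B$ for all $p,q\in N$;

(ii) *lower semicontinuous* (l.s.c.) at $\hat x$ if $\operatorname{dist}(y,G(x))\to0$ as $x\to\hat x$, for each $y\in G(\hat x)$;

(iii) *upper semicontinuous* (u.s.c.) at $\hat x$ if every open set containing $G(\hat x)$ contains $G(x)$ for all $x$ near $\hat x$;

(iv) *uniformly compact* near $\hat x$ if the union of its values over some neighborhood of $\hat x$ is compact.

## 3. Higher-Order Derivatives of Lipschitz Set-Valued Maps

Fix an integer $m\ge2$, a point $(\bar x,\bar y)\in\operatorname{Graph}(G)$, and pairs $(u_i,v_i)\in U\times Y$ for $1\le i<m$. These data are suppressed in the notation. For $h>0$, put
$$p_h(x)=\bar x+\sum_{i=1}^{m-1}h^iu_i+h^mx,\qquad G_h(x)=h^{-m}\Big(G(p_h(x))-\bar y-\sum_{i=1}^{m-1}h^iv_i\Big).$$

**Definition 3.1** (see [10]). The $m$th-order *adjacent derivative* $D^bG(x)$ is the set of $y$ such that, for every positive sequence $h_n\to0$, there are $(x_n,y_n)\to(x,y)$ with $y_n\in G_{h_n}(x_n)$ for large $n$. Replacing "every" by "some" defines the *contingent derivative* $D^cG(x)$. We call $G$ *proto-differentiable in the direction $x$* if $D^bG(x)=D^cG(x)$.

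Clearly $D^bG(x)\subseteq D^cG(x)$. The following facts are standard at first order; see [10, Chapter 5] and [11, Proposition 3.6].

**Proposition 3.2.** *The graphs of $D^bG$ and $D^cG$ are closed. If $G$ is $\ell$-Lipschitz on a neighborhood of $\bar x$, then one may take $x_n=x$ in Definition 3.1, and $D^cG$ is $\ell$-Lipschitz on $U$.*

*Proof.* The two graphs are the zero sets of the upper and lower limits, as $h\downarrow0$, of the 1-Lipschitz functions $\operatorname{dist}(\,\cdot\,,\operatorname{Graph}(G_h))$. Hence they are closed.

Since $p_h(x)-p_h(x')=h^m(x-x')$, the map $G_h$ is $\ell$-Lipschitz on any given bounded set once $h$ is small. We can thus replace $x_n$ by $x$, moving $y_n$ by at most $\ell\|x_n-x\|$.

Finally, let $y_n\in G_{h_n}(x)$ converge to $y$. Choose $y_n'\in G_{h_n}(x')$ within $\ell\|x-x'\|$ of $y_n$. A cluster point of $\{y'_n\}$ lies in $D^cG(x')$ and is within $\ell\|x-x'\|$ of $y$. ∎

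The last assertion fails for $D^bG$. In fact, both kinds of semicontinuity can fail, contrary to [8, Proposition 3.10].

**Example 3.3.** Let $U=Y=\mathbb R^2$, $\bar x=\bar y=0$, and $u_1=(1,0)$. Let all other $u_i$ and all $v_i$ be zero. Put $e=(1,-1)$, and let $\varphi(t)=t\sin\ln|t|$ with $\varphi(0)=0$. Define
$$g_j(p)=\min\{3j|p_1|^m,|p_1|\}+\varphi\big(p_2-|p_1|^m/j\big),\qquad F(p)=\{0\}\cup\{g_j(p)e:j=1,2,\dots\}.$$
The minimum is $m$-Lipschitz in $p_1$, and $\varphi$ is 2-Lipschitz. So the $g_j$ have a common Lipschitz constant near $0$, and $F$ is Lipschitz there.

We claim that, for $0\le x_2\le1$,
$$D^bF(x)=\begin{cases}\{0,3je\}&\text{if }x_2=1/j\text{ for an integer }j\ge1,\\ \{0\}&\text{otherwise.}\end{cases}\tag{3.1}$$

Put $\tau_j=x_2-1/j\in[-1,1]$ and $\rho=1+h^{m-1}x_1$, so that $\rho\to1$. Uniformly in $j$, as $h\downarrow0$,
$$a_j(h):=h^{-m}g_j(p_h(x))=\min\{3j\rho^m,h^{1-m}\rho\}+\tau_j\sin\ln(h^m|\tau_j|)+o(1),$$
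where the middle term is zero if $\tau_j=0$. For fixed $j$, the cluster values of $a_j(h)$ fill the interval $I_j=[3j-|\tau_j|,\,3j+|\tau_j|]$. These intervals are pairwise disjoint and do not contain $0$.

Suppose that $ae\in D^bF(x)$ with $a\ne0$. For every $h_n\to0$, there are indices $j_n$ with $a_{j_n}(h_n)\to a$. They are bounded, since $h^{1-m}\rho\to\infty$. Hence they eventually equal the unique $j$ for which $a\in I_j$. Thus $a_j(h)\to a$ as $h\downarrow0$, which forces $\tau_j=0$ and $a=3j$. The reverse inclusion in (3.1) is immediate.

By (3.1), $D^bF$ is not u.s.c. at $(0,0)$ and not l.s.c. at $(0,1/2)$.

## 4. Continuity of the Derivatives of the Weak Perturbation Map

Let $F:U\rightrightarrows Y$, let $S(p)=\operatorname{WMin}_KF(p)$, and let $(\bar x,\bar y)\in\operatorname{Graph}(S)$. Consider the following conditions, where $N$ is a neighborhood of $\bar x$.

**(A1)** $F$ is $M$-Lipschitz on $N$.

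**(A2)** $F(p)\subseteq S(p)+\widetilde K$ for all $p\in N$ ($\widetilde K$-minicompleteness).

**(A3)** $K$ has a compact base, and $D^b(F+\widetilde K)(x)$ has the weak domination property for all $x\in\operatorname{Dom}(D^bS)$.

Assuming (A1)–(A3) and $\hat x\in\operatorname{Dom}(D^bS)$, the paper [8] makes the following assertions.

- *Lemma 4.3:* $D^bS(\hat x)=\operatorname{WMin}_KD^bF(\hat x)$.
- *Theorem 4.7:* if $D^bF(\hat x)$ is compact, then $D^bS$ is u.s.c. at $\hat x$.
- *Theorem 4.9:* if $D^bF$ is uniformly compact near $\hat x$, then $D^bS$ is l.s.c. at $\hat x$.

None of our results assumes (A3). The basic estimate is the following.

**Lemma 4.1.** *Assume (A1) and (A2). Let $p,q\in N$, $w\in S(p)$, and $y\in F(q)$. Then $y=s+k$ with $s\in S(q)$, $k\in\widetilde K$, and*
$$\|k\|\le c\,\big(\|y-w\|+M\|p-q\|\big).\tag{4.1}$$
*In particular, $S$ is $L$-Lipschitz on $N$, where $L=(1+2c)M$.*

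*Proof.* Write $y=s+k$ by (A2). By (A1), choose $a\in F(p)$ with $\|a-s\|\le M\|p-q\|$. Since $w$ is weakly minimal, $w-a\notin\operatorname{int}K$. So (2.1) gives
$$\|k\|\le c\,\|k-(w-a)\|=c\,\|(y-w)+(a-s)\|,$$
and (4.1) follows. Given $w$, we may choose $y$ within $M\|p-q\|$ of it. Then $\|w-s\|\le L\|p-q\|$. ∎

Proposition 3.2 now applies to both $F$ and $S$. In particular, under (A1) and (A2),
$$D^cS(x)\subseteq D^cS(x')+L\|x-x'\|B\qquad\text{for all }x,x'\in U.\tag{4.2}$$
Translations and positive dilations preserve weak minimality, and (4.1) is homogeneous. Therefore $S_h(x)=\operatorname{WMin}_KF_h(x)$, and Lemma 4.1 holds for $F_h$ and $S_h$ on any bounded set when $h$ is small.

**Lemma 4.2.** *Assume (A1), (A2), and $\operatorname{Dom}(D^bS)\ne\emptyset$. Then, for every $x\in U$,*
$$D^bS(x)=D^bF(x)\cap\operatorname{WMin}_KD^cF(x).\tag{4.3}$$
*If $F$ is proto-differentiable in the direction $x$, then*
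$$D^bS(x)=D^cS(x)\tag{4.4}$$
*and*
$$D^bS(x)=\operatorname{WMin}_KD^bF(x).\tag{4.5}$$

*Proof.* Let $y\in D^cS(x)$ and $z\in D^cF(x)$, and suppose that at least one of them lies in the corresponding adjacent derivative. Then they are limits of points $y_n\in S_{h_n}(x)$ and $z_n\in F_{h_n}(x)$ along a common sequence $h_n\to0$. Since $y_n-z_n\notin\operatorname{int}K$, we get $y-z\notin\operatorname{int}K$. This proves "$\subseteq$" in (4.3). It also proves $D^cS(x)\subseteq\operatorname{WMin}_KD^bF(x)$ when $D^bF(x)=D^cF(x)$.

Conversely, let $y$ belong to the right side of (4.3), and fix $w\in D^bS(\hat x)$ for some $\hat x$. Given any positive $h_n\to0$, choose $y_n\in F_{h_n}(x)$ and $w_n\in S_{h_n}(\hat x)$ with $y_n\to y$ and $w_n\to w$. By Lemma 4.1, we have $y_n=s_n+k_n$ with $s_n\in S_{h_n}(x)$, $k_n\in\widetilde K$, and
$$\|k_n\|\le c\,\big(\|y_n-w_n\|+M\|x-\hat x\|\big).$$
So $\{k_n\}$ is bounded. Any cluster point $k\in\widetilde K$ satisfies $y-k\in D^cF(x)$. Weak minimality of $y$ gives $k\notin\operatorname{int}K$, and hence $k=0$. Thus the whole sequence $s_n$ converges to $y$, and $y\in D^bS(x)$.

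In the proto-differentiable case, we now have
$$D^cS(x)\subseteq\operatorname{WMin}_KD^bF(x)=D^bS(x)\subseteq D^cS(x),$$
which gives (4.4) and (4.5). ∎

The next two theorems correct Theorems 4.7 and 4.9 of [8], respectively.

**Theorem 4.3.** *Assume (A1). If $D^cF(\hat x)$ is bounded, then $D^bS$ and $D^cS$ are u.s.c. at $\hat x$. In particular, this holds if $D^bF(\hat x)$ is compact and $F$ is proto-differentiable in the direction $\hat x$.*

*Proof.* Let $T$ be $D^bS$ or $D^cS$. By Proposition 3.2,
$$T(x)\subseteq D^cF(x)\subseteq D^cF(\hat x)+MB\qquad\text{whenever }\|x-\hat x\|\le1.$$
So $T$ is bounded near $\hat x$. If it were not u.s.c. there, we could find an open set $V\supseteq T(\hat x)$, points $x_n\to\hat x$, and $y_n\in T(x_n)\setminus V$. Since $T$ has a closed graph, a cluster point of $\{y_n\}$ would lie in $T(\hat x)\setminus V$, which is empty. ∎

**Theorem 4.4.** *Assume (A1) and (A2), and let $\hat x\in\operatorname{Dom}(D^bS)$. Suppose that $F$ is proto-differentiable in every direction in a neighborhood $W$ of $\hat x$. Then $D^bS$ is $L$-Lipschitz on $W$. In particular, it is l.s.c. at $\hat x$.*

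*Proof.* By (4.4), $D^bS=D^cS$ on $W$. Apply (4.2). ∎

**Remark 4.5.** (a) When $D^bF(\hat x)$ is compact, $D^bS$ is u.s.c. at $\hat x$ if and only if it is bounded near $\hat x$. Sufficiency was shown in the proof of Theorem 4.3. For necessity, take a bounded open set containing $D^bS(\hat x)$.

(b) If contingent derivatives replace adjacent ones throughout Theorems 4.7 and 4.9 of [8], both hold with no added hypothesis. This follows from Theorem 4.3 and (4.2).

(c) All three assertions of [8] hold as stated when $U$ is finite dimensional and $\operatorname{Graph}(F)$ is semialgebraic. Use the Euclidean distance on $Y$. By the Tarski–Seidenberg theorem, $h\mapsto\min\{1,\operatorname{dist}(y,F_h(x))\}$ is semialgebraic. A semialgebraic function on $(0,1)$ is monotone on some interval $(0,\delta)$ [12, Chapters 2 and 3], so this function has a limit at $0$. By Proposition 3.2, $F$ is then proto-differentiable in every direction.

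It remains to show that (A1)–(A3) do not suffice in general. To verify (A3) for $K=\mathbb R^2_+$, which has a compact base, we use the following observation.

*Every closed set $H\subseteq\{y\in\mathbb R^2:y_1+y_2\ge\gamma\}$ has the weak domination property.* Indeed, if $y\in H$ is not weakly minimal, choose $y'\in H\cap(y-\operatorname{int}K)$. A minimizer $z$ of $z_1+z_2$ on the compact set $H\cap(y'-K)$ is weakly minimal in $H$, and $y-z\in\operatorname{int}K$.

**Example 4.6** (Theorems 4.7 and 4.9 of [8] are false). Take the data of Example 3.3, with $K=\mathbb R^2_+$ and any admissible $\widetilde K$. Condition (A1) was checked there. All values of $F$ lie on the line $\mathbb Re$, so $S=F$ and (A2) holds. Each set $D^b(F+\widetilde K)(x)$ is closed and lies in $\{y_1+y_2\ge0\}$, so (A3) holds. Also $0\in D^bS(x)$ for every $x$. Now apply (3.1).

- At $\hat x=(0,0)$, the set $D^bF(\hat x)=\{0\}$ is compact. However, $3je\in D^bS(0,1/j)$ for every $j$. So $D^bS$ is not u.s.c. at $\hat x$.
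- At $\hat x=(0,1/2)$, the union of the values of $D^bF$ over the neighborhood $\{1/3<x_2<1\}$ is the compact set $\{0,6e\}$. However, $6e\in D^bS(\hat x)$, while $D^bS(0,t)=\{0\}$ for $1/2<t<1$. So $D^bS$ is not l.s.c. at $\hat x$.

If we keep only the branch $j=2$, the second failure persists, although $F$ becomes proto-differentiable in the direction $(0,1/2)$. Thus the neighborhood $W$ in Theorem 4.4 cannot be reduced to a point.

**Example 4.7** (Lemma 4.3 of [8] is false). Let $U=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R_+^2$, and $\widetilde K=\mathbb R_+(1,1)$. Take $\bar x=0$, $\bar y=0$, and $u_1=1$, with all other $u_i$ and all $v_i$ zero. Put $e=(1,-1)$ and $\theta(p)=\sin^2\ln|p|$. Define $F(0)=\{0\}$ and, for $p\neq0$,
$$F(p)=|p|^m\{0,\ e,\ e-\theta(p)(1,1)\}.$$
Then
$$S(p)=|p|^m\{0,\ e-\theta(p)(1,1)\}.$$
Conditions (A1) and (A2) hold near $0$. Each set $D^b(F+\widetilde K)(x)$ is closed and lies in $\{y_1+y_2\ge-2\}$, so (A3) holds as well.

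For any $x$, we have $h^{-m}|p_h(x)|^m\to1$, and $\theta(p_h(x))$ takes both values $0$ and $1$ for arbitrarily small $h$. Consequently,
$$D^bS(x)=\{0\},\qquad \operatorname{WMin}_KD^bF(x)=D^bF(x)=\{0,e\}.$$
So (4.5) can fail without proto-differentiability, and (4.3) is the formula that holds under (A1) and (A2) on the domain of $D^bS$.
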